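# Proof Notes: A Threshold Count for Randomized Greedy on k-Systems

Claude

*Autonomous unpublished manuscript*

Throughout, $f$ is a non-negative submodular function on a finite ground set $\mathcal N$. It need not be monotone or normalized. We write $f(X|Y)=f(X\cup Y)-f(Y)$.

The constraint $(\mathcal N,\mathcal I)$ is a $k$-system with $k\ge1$. That is, $\mathcal I$ is non-empty and closed under subsets, and any two bases (maximal independent subsets) of a set differ in size by a factor of at most $k$. Since independent sets extend to bases,

$$|X|\le k|A|\quad\text{whenever $A$ is a base of $Y$ and $X\subseteq Y$ is independent.}\tag{1}$$

We fix an optimal solution $O\in\mathcal I$.

Section 1 gives a short, self-contained proof of the main result of [1], its Proposition 3, which is also Theorem 1 of Han et al. [2]. For $\ell\ge2$ and $p\in(0,1]$, that result gives Algorithm 1 below the expected approximation ratio $\frac{\ell-p}{\ell(k-1+\ell/p)}$. Sections 2 and 3 deduce Propositions 1 and 2 of [1], the latter with a better constant. The knapsack and streaming sections of [1] are not treated.

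## 1 Randomized + Multi-Solution + k-System

> **Algorithm 1:** RandomMultiGreedy ([1, Algorithm 3], [2, Algorithm 1])
>
> **Input:** an integer $\ell\ge1$, a probability $p\in(0,1]$, a $k$-system $(\mathcal N,\mathcal I)$
>
> **Output:** an independent set $S^*$
>
> 1. Start with $S_1=\dots=S_\ell=\emptyset$ and all elements unexamined.
> 2. Call a pair $(e,i)$ *available* if $e$ is unexamined and $S_i\cup\{e\}\in\mathcal I$. Its *gain* is $f(e|S_i)$.
> 3. **While** some available pair has positive gain:
>    - choose an available pair $(u,j)$ of largest gain and mark $u$ as examined;
>    - toss a fresh coin, and with probability $p$ add $u$ to $S_j$.
> 4. **Return** a set $S^*$ of largest value among $S_1,\dots,S_\ell$.

Ties may be broken by any rule that does not look at future coins.

**Definition.** From now on $S_1,\dots,S_\ell$ denote the final solutions, which are disjoint, and $S$ denotes their union. For an examined element $e$, let $\delta(e)$ be the gain with which it was chosen, whatever the outcome of its coin. For all other elements let $\delta(e)=0$. Put $\delta(X)=\sum_{e\in X}\delta(e)$. Then $\delta\ge0$, and telescoping gives $\delta(S_i)=f(S_i)-f(\emptyset)\le f(S_i)$.

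The idea is to pay for the marginal value $f(e|S_i)$ of an optimal element with its own gain $\delta(e)$ first. Only the excess is charged to the constraint.

**Lemma 1.1.** In every run and for every $i\in[\ell]$,

$$f(O|S_i)\le k\,\delta(S_i)+\delta(O)-2\,\delta(O\cap S_i).$$

*Proof.* For $t\ge0$ let

$$A_t=\{e\in S_i:\ t<\delta(e)\},\qquad B_t=\{e\in O\setminus S_i:\ \delta(e)\le t<f(e|S_i)\}.$$

Pause the run at the first test of the loop condition at which no available pair has gain above $t$. As the run proceeds, available pairs can only disappear and their gains can only decrease. So the elements examined before the pause are exactly those with $\delta(e)>t$, and the $i$-th solution at the pause is $A_t$.

Each $e\in B_t$ is unexamined at the pause and satisfies $f(e|A_t)\ge f(e|S_i)>t$. The pair $(e,i)$ cannot be available then, so $A_t\cup\{e\}\notin\mathcal I$. Thus $A_t$ is a base of $A_t\cup B_t$. Applying (1) to the independent set $(O\cap A_t)\cup B_t\subseteq O$ gives

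$$|O\cap A_t|+|B_t|\le k|A_t|.$$

Integrate over $t\ge0$. An element $e\in S_i$ lies in $A_t$ for an interval of length $\delta(e)$. An element $e\in O\setminus S_i$ lies in $B_t$ for an interval of length $\max\{0,f(e|S_i)-\delta(e)\}$. Hence

$$\delta(O\cap S_i)+\sum_{e\in O\setminus S_i}\big(f(e|S_i)-\delta(e)\big)\le k\,\delta(S_i).$$

The lemma follows, because $f(O|S_i)\le\sum_{e\in O\setminus S_i}f(e|S_i)$ by submodularity and $\delta(O\setminus S_i)=\delta(O)-\delta(O\cap S_i)$. □

The next lemma is due to Buchbinder, Feldman, Naor and Schwartz [3, Lemma 2.2]. We include its standard proof.

**Lemma 1.2.** Let $g$ be non-negative and submodular, and let $R$ be a random set that contains each element with probability at most $q$. Then $\mathbb E[g(R)]\ge(1-q)g(\emptyset)$.

*Proof.* List the elements as $e_1,\dots,e_n$ so that $q_j=\Pr[e_j\in R]$ is non-increasing. Put $q_0=1$, $q_{n+1}=0$ and $P_j=\{e_1,\dots,e_j\}$. Build $R$ in this order. If $e_j\in R$, it contributes at least $g(P_j)-g(P_{j-1})$ by submodularity. Therefore

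$$\mathbb E[g(R)]\ge g(\emptyset)+\sum_{j=1}^n q_j\big(g(P_j)-g(P_{j-1})\big)=\sum_{j=0}^n(q_j-q_{j+1})g(P_j)\ge(1-q_1)g(\emptyset).\qquad\square$$

**Proposition 1.** Let $\ell\ge1$, $p\in(0,1]$ and $q=p/\ell$. Algorithm 1 satisfies

$$(1-q)f(O)\le\Big(k+\max\Big\{1,\frac1q-1\Big\}\Big)\,\mathbb E[f(S^*)].\tag{2}$$

In particular, if $\ell\ge2p$, which always holds for $\ell\ge2$, then

$$\mathbb E[f(S^*)]\ge\frac{\ell-p}{\ell\,(k-1+\ell/p)}\,f(O).\tag{3}$$

*Proof.* An element $e$ receives at most one coin, and $\delta(e)$ is determined before that coin is tossed. So $\Pr[e\in S]\le p$ and $\mathbb E[\delta(e)\mathbf 1_{e\in S}]=p\,\mathbb E[\delta(e)]$. Summing the latter over $e\in O$ gives

$$\mathbb E[\delta(O\cap S)]=p\,\mathbb E[\delta(O)].\tag{4}$$

Let $J$ be uniform on $[\ell]$ and independent of the run. The solutions are disjoint, so $S_J$ contains each element with probability at most $q$. Apply Lemma 1.2 to $g(X)=f(O\cup X)$, then Lemma 1.1 averaged over $i$, then (4):

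$$\begin{aligned}
(1-q)f(O)&\le\mathbb E[f(O\cup S_J)]\\
&\le\mathbb E[f(S^*)]+\frac1\ell\,\mathbb E\big[k\,\delta(S)+\ell\,\delta(O)-2\,\delta(O\cap S)\big]\\
&=\mathbb E[f(S^*)]+\frac1\ell\,\mathbb E\Big[k\,\delta(S)+\Big(\frac1q-2\Big)\delta(O\cap S)\Big].
\end{aligned}$$

Now (2) follows from $0\le\delta(O\cap S)\le\delta(S)\le\ell f(S^*)$. If $\ell\ge2p$, the maximum in (2) equals $1/q-1$, which gives (3). □

The reciprocal of the ratio in (3) is $\frac{k}{1-q}+\frac1q$. It is smallest at $q=\frac1{1+\sqrt k}$, where it equals $(1+\sqrt k)^2$. This value is reached with $\ell=2$ and $p=\frac2{1+\sqrt k}$.

**Relation to earlier proofs.** The proofs in [1, 2] sort the elements of $O$ into five families. These record which solution examined an element, how its coin fell, and whether it was feasible for each other solution at that moment. The proofs then construct an at most $k$-to-one map into each $S_i$, bound the families separately, and regroup the resulting sums. Feldman, Harshaw and Karbasi [4] prove a slightly weaker bound for $p=1$, using auxiliary subsets of $O$ for every iteration and every solution.

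Lemma 1.1 replaces the classification, the maps and the regrouping. The condition $\delta(e)\le t$ in the definition of $B_t$ makes this possible: it treats alike the elements that were accepted elsewhere, discarded, or never examined.

The remaining ingredients are known. Applying (1) to greedy prefixes and summing goes back to Jenkyns [5] and Korte and Hausmann [6], and to Fisher, Nemhauser and Wolsey [7] for submodular objectives. Section 2 of [1] uses this method for a single solution and the never-examined elements. The coin argument behind (4) appears in [1, 2], and combining random acceptance with Lemma 1.2 appears already in [8].

## 2 Deterministic + Multi-Solution + k-System

With $p=1$, Algorithm 1 is the deterministic simultaneous greedy algorithm of [1, Section 1] and [4].

**Proposition 2.** For $p=1$ and $\ell\ge2$, we have $f(S^*)\ge\frac{\ell-1}{\ell(k+\ell-1)}f(O)$.

*Proof.* Put $p=1$ in (3). □

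For $\ell=1+\lceil\sqrt k\rceil$, the reciprocal of this ratio is $k+\frac{k}{\lceil\sqrt k\rceil}+\lceil\sqrt k\rceil+1\le k+2\sqrt k+2$.

## 3 Randomized + One-Solution + k-System

With $\ell=1$, Algorithm 1 is Algorithm 2 of [1], for which [1] proves the ratio $\frac{1-p}{k+1/p}$.

**Proposition 3.** For $\ell=1$ and $p\in(0,1)$,

$$\mathbb E[f(S^*)]\ge\frac{1-p}{k+\max\{1,\,1/p-1\}}\,f(O)\ge\frac{1-p}{k+1/p}\,f(O).$$

*Proof.* Put $\ell=1$ in (2), and note that $\max\{1,1/p-1\}\le1/p$. □

Taking $p=\frac1{1+\sqrt k}\le\frac12$ gives the factor $(1+\sqrt k)^2$, in place of the factor $(1+\sqrt{k+1})^2$ in [1]. So one solution already attains the guarantee that [1, 2] obtain with two.

**Remark.** The hypothesis $\ell\ge2p$ of (3) excludes only the case $\ell=1$, $p>\frac12$. It cannot be dropped, as the following example with $k=1$ and $\frac12<p<1$ shows.

Take elements $a$ and $x_j,y_j,z_j$ for $j\in[m]$, with the partition matroid that allows at most one of $x_j,y_j$ for each $j$. Let

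$$g(X)=\sum_{j=1}^m\big(\mathbf 1[X\cap\{x_j,z_j\}\ne\emptyset]+\mathbf 1[y_j\in X]\big).$$

Set $f(X)=2$ if $a\in X$, and $f(X)=g(X)$ otherwise. Since $g$ is monotone and submodular, $f$ is submodular. The set of all $y_j$ and $z_j$ shows that $f(O)\ge2m$.

The algorithm examines $a$ first, and stops if it accepts $a$. Otherwise, with ties broken in favor of the $x_j$, each triple contributes $p+(1-p)\cdot2p$ in expectation. Hence

$$\frac{\mathbb E[f(S^*)]}{f(O)}\le\frac pm+p(1-p)\,\frac{3-2p}{2}.$$

For large $m$ this is below $p(1-p)$, the ratio in (3) at $k=\ell=1$.
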